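\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\intk}{\operatorname{int}\mathcal K}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Dd}{\mathrm D}
\newcommand{\D}{\mathrm d}
\newcommand{\F}{\mathrm F}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\lazy}{\widetilde{\mathcal T}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of $d^2$ mixing of weighted Dikin walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

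\begin{document}
\maketitle

\begin{abstract}
Chen and Kook proved that the Dikin walk for an exponential target mixes in $\widetilde O(d\bar\nu)$ steps when its metric is strongly self-concordant, $\bar\nu$-symmetric, and of bounded mixed trace. This gives $\widetilde O(d^2)$ mixing on polytopes.
We give a short proof of their theorem that uses neither conductance nor transition overlap.
The main step applies Minkowski's inequality to the $k$-th root of the joint density of position and increment, and bounds every cause of rejection at once.
The proof also improves the logarithmic factors. The same lemmas recover their second theorem, on $\chi^2$-contraction.
\end{abstract}

\section{Introduction}

The Dikin walk samples from a convex body using Gaussian proposals whose shape adapts to the boundary.
On a polytope with $m$ constraints in $\R^d$, Kannan and Narayanan~\cite{KN12} obtained a warm-start mixing time of $\widetilde O(md)$.
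Chen, Dwivedi, Wainwright, and Yu~\cite{CDWY18} reached $\widetilde O(d^{5/2})$ by weighting the constraints, and conjectured $\widetilde O(d^2)$.
Laddha, Lee, and Vempala~\cite{LLV20} isolated two relevant properties of the metric, strong self-concordance and $\bar\nu$-symmetry. Kook~\cite{Kook26} lowered the exponent to $9/4$.

Chen and Kook~\cite{CK26} settled the conjecture. Their main theorem gives total-variation mixing in $\widetilde O(d\bar\nu)$ steps from these two properties and a bound on a mixed trace.
Their second theorem gives $\chi^2$-contraction under two further hypotheses.
Lu~\cite{Lu26} obtained a $d^2$ bound for a rescaled Lee--Sidford metric by a chaos expansion of logarithmic order, and a concurrent preprint of Song and Zhang~\cite{SZ26} also states a $d^2$ bound.

The only proof of the main theorem of~\cite{CK26} that we know is the original one. It controls the acceptance of feasible proposals that move downhill. It then selects a region of good starting points, couples nearby good points inside a common half-space, bounds the $s$-conductance, and invokes the Lov\'asz--Simonovits theorem~\cite{LS93}.

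We replace this with a stronger acceptance estimate that is easier to prove.
Let $\alpha$ be the acceptance probability of a proposal made at stationarity, $\eta$ the step size, and $S$ the derivative along the step of the Gaussian log-density of the increment. Lemma~\ref{lem:translation} states that
\[
  \norm{1-\alpha}_{L^k}\le 2\eta\,\norm{S}_{L^k}\qquad\text{for all }k\ge1.
\]
Uphill and infeasible proposals are included. The target drops out because its log-derivative is, up to sign, a conditional expectation of $S$.
Since nearly all proposals have $\alpha\ge1/2$, we can delete the Metropolis filter from the Dirichlet form at the cost of a factor $2$ and a small additive error. The unfiltered form dominates the variance, and a linear recursion finishes the proof. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:tv}. Both use cross-ratio isoperimetry.}
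\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Task & Chen and Kook & This paper\\
\midrule
Proposal-density ratio & Tilted measures and a stopping time & Minkowski's inequality\\
Infeasible and uphill moves & Tail bound; common half-space & Covered by the same lemma\\
Moments of $S$ & Hermite expansion; hypercontractivity & Gaussian $L^k$ Poincar\'e inequality\\
Nearby starting points & KL and Pinsker; good region; transition overlap; local-norm comparison & Cauchy--Schwarz at one point\\
Isoperimetry to mixing & $s$-conductance; Lov\'asz--Simonovits & Co-area; a linear recursion\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Ideas taken from earlier work.}
The joint law of position and increment, the reduction of acceptance to moments of $S$, and the role of the mixed trace are due to Chen and Kook, who build on~\cite{WSC22,CGJ23}.
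The translation estimate in Lemma~\ref{lem:translation} is a textbook property of Sobolev functions. Smirnov and Vershynin~\cite{SV26} use its case $k=1$ to bound the mean rejection rate of a fixed Metropolis step.
The smoothing argument in Lemma~\ref{lem:variance} is the method of Andrieu and Power~\cite{AP26}, who name Dikin walks as a desirable extension.
The final recursion is the standard use of a weak Poincar\'e inequality~\cite{RW01,ALPW23}.
Our main contribution is Lemma~\ref{lem:translation}, which makes these functional tools applicable.

\section{Preliminaries}

\subsection{Setup and the Dikin walk}

We write $|\cdot|$ for the Euclidean norm, $\norm{v}_M^2=v\tp Mv$, and $\norm{Z}_k=(\E|Z|^k)^{1/k}$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides logarithms.

Let $\K\subset\R^d$ be a convex body and $\theta\in\R^d$. The target $\pi$ has density proportional to $e^{-\theta\tp x}$ on $\intk$, and $\Var$ denotes variance under $\pi$. Functions on $\intk$ are extended by zero.
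A \emph{local metric} is a $C^1$ map $g$ from $\intk$ to the positive-definite matrices. Its ellipsoids are $\mathsf D_g(x,s)=\{y:\norm{y-x}_{g(x)}\le s\}$.
Let $\varphi_x$ be the density of $\mathsf N(0,g(x)^{-1})$, and define a probability density on $\R^d\times\R^d$ by
\[
  \mu(x,h)=\pi(x)\,\varphi_x(h)\quad\text{for }x\in\intk,\qquad \mu(x,h)=0\quad\text{otherwise}.
\]

Fix a proposal radius $r>0$ and let $\eta=r/\sqrt d$. From $x$, the \emph{Dikin walk} draws $h\sim\varphi_x$ and moves to $x+\eta h$ with probability
\[
  \alpha(x,h)=1\wedge\frac{\mu(x+\eta h,h)}{\mu(x,h)}.
\]
Otherwise it stays at $x$. Since each $\varphi_x$ is even, this is the Metropolis--Hastings rule for the proposal $\cP_x=\mathsf N(x,\eta^2g(x)^{-1})$. Throughout,
\[
  (X,H)\sim\mu,\qquad Y=X+\eta H,\qquad \alpha=\alpha(X,H).
\]
The kernel $\mathcal T$ of the walk is $\pi$-reversible. Its lazy version $\lazy=(I+\mathcal T)/2$ thus satisfies $0\preceq\lazy\preceq I$ on $L^2(\pi)$. Hence $\lazy^2\preceq\lazy$, and
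\begin{equation}\label{eq:drop}
  \Var f-\Var\lazy f\ \ge\ \langle f,(I-\lazy)f\rangle_\pi=\tfrac14\,\E\bigl[\alpha\,(f(Y)-f(X))^2\bigr].
\end{equation}

\subsection{Regularity conditions}

At a point $x\in\intk$, abbreviate $g=g(x)$ and set
\[
  J_z=g^{-1/2}\,\Dd g(x)[g^{-1/2}z]\,g^{-1/2}\qquad(z\in\R^d).
\]
This symmetric matrix is linear in $z$. Differentiating the Gaussian density at fixed $h=g^{-1/2}\xi$ gives
\begin{equation}\label{eq:score}
  \Dd_x\log\varphi_x(h)[g^{-1/2}z]=\tfrac12\bigl(\Tr J_z-\xi\tp J_z\xi\bigr).
\end{equation}
Let $\bar\nu\ge1$, and let $\gamma\ge0$ be a universal constant. The following conditions~\cite{LLV20,CK26} are imposed at every $x\in\intk$.
\begin{itemize}
\item[(i)] \emph{Strong self-concordance:} $\norm{J_z}_\F\le2|z|$ for all $z$.
\item[(ii)] \emph{$\bar\nu$-symmetry:} $\mathsf D_g(x,1)\subseteq\K\cap(2x-\K)\subseteq\mathsf D_g(x,\sqrt{\bar\nu})$.
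\item[(iii)] \emph{Bounded mixed $23$-trace:} $\bigl|\sum_{j=1}^dJ_{e_j}e_j\bigr|\le\gamma\sqrt d$.
\end{itemize}

\subsection{Two classical inequalities}

Beyond textbook analysis, the proofs of both theorems use only the next two facts.
For distinct points $x,y$ of a convex body $C$, let $\bar x,\bar y$ be the ends of the chord through them, in the order $\bar x,x,y,\bar y$. The cross-ratio distance is
\[
  d_C(x,y)=\frac{|x-y|\,|\bar x-\bar y|}{|\bar x-x|\,|\bar y-y|}.
\]

\begin{fact}[Cross-ratio isoperimetry, {\cite[Theorem~2.5]{LV07}}]\label{fact:iso}
Let $\sigma$ be a log-concave probability density with support $C$. If $S_1,S_2\subseteq C$ are disjoint and measurable, and $d_C\ge s$ on $S_1\times S_2$, then $\sigma(C\setminus(S_1\cup S_2))\ge s\,\sigma(S_1)\,\sigma(S_2)$.
\end{fact}

\begin{fact}[Gaussian $L^k$ Poincar\'e inequality, {\cite[Theorem~2.2]{Pis86}}]\label{fact:gauss}
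Let $\xi\sim\mathsf N(0,I_d)$, and let $F:\R^d\to\R$ be locally Lipschitz with polynomial growth. Then $\norm{F(\xi)-\E F(\xi)}_k\le2\sqrt k\,\norm{\nabla F(\xi)}_k$ for all $k\ge2$.
\end{fact}

\section{Main results}

Let $\nu_0$ be an initial distribution and $\chi_0^2=\chi^2(\nu_0\,\|\,\pi)=\Var(\D\nu_0/\D\pi)$. We assume $\chi_0^2<\infty$, as the bounds are otherwise vacuous.

\subsection{Mixing in total variation}

\begin{theorem}[TV-mixing]\label{thm:tv}
Suppose that $g$ satisfies \textup{(i)--(iii)}. Let $\varepsilon\in(0,1/2)$ and
\[
  L=\log\frac{e\,(1+\sqrt{d\bar\nu})(1+\chi_0^2)}{\varepsilon^2}.
\]
There is a universal $c>0$ such that, for every radius $0<r\le c/(L\sqrt{1+L/d})$, we have $\dtv(\nu_0\lazy^N,\pi)\le\varepsilon$ after
\[
  N=O\Bigl(\frac{d\bar\nu}{r^2}\,\log\frac{1\vee\chi_0^2}{\varepsilon^2}\Bigr)\quad\text{steps}.
\]
\end{theorem}

Since $1+L/d\le2L$, we may take $r\asymp L^{-3/2}$ with a small implicit constant, as Chen and Kook do. This gives exactly their bound $O(d\bar\nu L^3\log\frac{1\vee\chi_0^2}{\varepsilon^2})$ \cite[Theorem~1]{CK26}. The largest admissible radius replaces $L^3$ by $L^2(1+L/d)$.

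\subsection{Contraction in \texorpdfstring{$\chi^2$}{chi-square}-divergence}

The second theorem of~\cite{CK26} assumes that $g$ is $C^2$ and satisfies two more conditions.
\begin{itemize}
\item[(iv)] \emph{Lower-trace self-concordance}~\cite{KV24}: $\Tr(g(x)^{-1}\Dd^2g(x)[h,h])\ge-\norm h_{g(x)}^2$ for all $x,h$.
\item[(v)] \emph{Fourth-order bootstrap control:} there is a function $\omega:\intk\times\R^d\to[1,\infty)$, and for each $\delta\in(0,1/2)$ there are constants $r_\delta>0$, $\eta_\delta,b_\delta\ge0$, $c_\delta\ge1$ depending only on $\delta$, as follows. Fix any $x\in\intk$, draw $h\sim\varphi_x$, and put $x_t=x+th$ and $\omega_t=\omega(x_t,h)$. With probability at least $1-\delta$, on the interval $0\le t\le r_\delta/\sqrt d$ the path $x_t$ stays in $\intk$, the function $\omega_t$ is continuous, and
\[
  \omega_0\le c_\delta,\qquad \omega_t\le\omega_0+\eta_\delta\sqrt d\int_0^t\omega_s\,\D s,\qquad \bigl|h\tp\Dd^2g(x_t)[h,h]\,h\bigr|\le b_\delta d\,\omega_t.
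\]
\end{itemize}

\begin{theorem}[$\chi^2$-contraction, {\cite[Theorem~2]{CK26}}]\label{thm:chi}
There are universal $r\in(0,1/2]$ and $c>0$ such that, under \textup{(i)--(v)}, the walk with radius $r$ satisfies $\chi^2(\nu_0\lazy^N\,\|\,\pi)\le e^{-cN/(d\bar\nu)}\chi_0^2$ for all $N\ge0$.
\end{theorem}

\subsection{Sampling from polytopes}

\begin{corollary}[Dimension-square mixing]\label{cor:ls}
Let $\K$ be a polytope with $m$ constraints, and let $g$ be the Lee--Sidford metric of \S\ref{sec:app}. Then Theorem~\ref{thm:tv} applies with $\gamma=2$ and $\bar\nu=ed(1+\log m)^2$, so the walk mixes in $\widetilde O(d^2)$ steps.
\end{corollary}

Chen and Kook also check (i)--(iii) for the Lewis-weight, John, and hybrid semidefinite metrics, and (i)--(v) for a scaled Lee--Sidford metric. Those checks are independent of the proofs of the two theorems, and we neither use nor repeat them.

\section{Proof of Theorem~\ref{thm:tv} via a weak Poincar\'e inequality}

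We assume (i)--(iii) in this section. We state two lemmas, deduce the theorem, and then prove the lemmas.

\subsection{Acceptance control and a variance bound}

The first lemma says that the filter rarely matters. The second concerns the proposal alone.

\begin{lemma}[Acceptance at stationarity]\label{lem:accept}
There is a universal $C_0\ge1$ such that $\norm{1-\alpha}_k\le C_0\,\eta\,k\sqrt{d+k}$ for all $k\ge2$ and $\eta>0$.
\end{lemma}

\begin{lemma}[Variance bound]\label{lem:variance}
If $\eta\le1$, then every bounded measurable $f:\R^d\to\R$ satisfies
\[
  \Var f\le\frac{64\bar\nu}{\eta^2}\,\E\bigl[(f(Y)-f(X))^2\bigr].
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:tv}}

\begin{proof}
Let $k=C_1L$ for a large universal $C_1$, and let $\eta_0=(2eC_0k\sqrt{d+k})^{-1}$. For small $c$, the hypothesis on $r$ gives $\eta\le\eta_0\le1$. Put $\kappa=\eta^2/(64\bar\nu)$ and $\delta=\mathbb P(\alpha<1/2)$.

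If $f$ takes values in $[0,1]$, then Lemma~\ref{lem:variance} gives the weak Poincar\'e inequality
\[
  2\,\E\bigl[\alpha\,(f(Y)-f(X))^2\bigr]\ge\E\bigl[(f(Y)-f(X))^2\bigr]-\delta\ge\kappa\Var f-\delta.
\]
By~\eqref{eq:drop}, $\Var\lazy f\le(1-\kappa/8)\Var f+\delta/8$. The function $\lazy f$ also takes values in $[0,1]$, so we can iterate. For every measurable set $A$, Cauchy--Schwarz then yields
\begin{equation}\label{eq:tv}
  |\nu_0\lazy^N(A)-\pi(A)|^2\le\chi_0^2\,\Var(\lazy^N\mathbf 1_A)\le\tfrac14\,\chi_0^2\,e^{-\kappa N/8}+\chi_0^2\,\delta/\kappa.
\end{equation}
The first term is at most $\varepsilon^2/4$ once $N\ge\frac8\kappa\log\frac{1\vee\chi_0^2}{\varepsilon^2}$, and $8/\kappa=512\,d\bar\nu/r^2$.
For the second term, Markov's inequality and Lemma~\ref{lem:accept} give $\delta\le(\eta/(e\eta_0))^k\le e^{-k}\eta^2/\eta_0^2$. Therefore
\[
  \chi_0^2\,\delta/\kappa\ \lesssim\ \chi_0^2\,d\bar\nu\,k^3e^{-k}\ \le\ \varepsilon^2e^{2L}k^3e^{-k}.
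\]
For large $C_1$, the second term of~\eqref{eq:tv} is thus at most $\varepsilon^2/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accept}}

Define the \emph{score} $S(x,h)=\Dd_x\log\varphi_x(h)[h]$. Lemma~\ref{lem:accept} follows by combining the next two lemmas.

\begin{lemma}[Rejection is bounded by the score]\label{lem:translation}
For all $k\ge1$ and $\eta>0$, we have $\norm{1-\alpha}_k\le2\eta\,\norm{S(X,H)}_k$.
\end{lemma}

\begin{proof}
We may assume that the right side is finite.

\emph{The density vanishes at the ends of each chord.}
Fix $x\in\intk$ and $h\ne0$. Let $\bar x=x+\tau h\in\partial\K$, and put $x_s=\bar x+s(x-\bar x)$ for $0<s\le1$.
Shrinking $\mathsf D_g(x,1)$ toward $\bar x$ shows that $\K$ contains $\{y:\norm{y-x_s}_{g(x)}\le s\}$. This set is symmetric about $x_s$, so the outer inclusion in (ii) gives $g(x_s)\preceq\bar\nu s^{-2}g(x)$.
The inner inclusion gives $\norm{s\tau h}_{g(x_s)}=\norm{\bar x-x_s}_{g(x_s)}\ge1$. Hence
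\[
  \varphi_{x_s}(h)\le\varphi_x(0)\,\bar\nu^{d/2}s^{-d}\,e^{-1/(2s^2\tau^2)}\longrightarrow0\qquad\text{as }s\to0.
\]
So for every $x\in\R^d$, the function $t\mapsto\mu(x+th,h)$ is continuous, compactly supported, and $C^1$ except at two points at most. Where it is positive, its logarithmic derivative is $G(x+th,h)$, where
\[
  G(x,h)=S(x,h)-\theta\tp h.
\]

\emph{Translation.}
Let $\psi=\mu^{1/k}$. Its derivative along these lines is $G\psi/k$, read as zero outside $\intk$. Bernoulli's inequality $1-\alpha\le k(1-\alpha^{1/k})$ gives
\[
  (1-\alpha(x,h))\,\psi(x,h)\le k\,|\psi(x+\eta h,h)-\psi(x,h)|\le\int_0^\eta|G\psi|(x+th,h)\,\D t.
\]
Take norms in $L^k(\D x\,\D h)$. The map $(x,h)\mapsto(x+th,h)$ preserves Lebesgue measure, so Minkowski's inequality yields
\[
  \norm{1-\alpha}_k\le\eta\,\norm{G(X,H)}_k.
\]

\emph{Removing $\theta$.}
For almost every $h$, the function $(G\mu)(\cdot,h)$ is integrable. On each line parallel to $h$, it is the derivative of a function that vanishes at both ends of the chord. By Fubini's theorem, $\int(G\mu)(x,h)\,\D x=0$. In other words,
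\[
  \theta\tp H=\E[S(X,H)\mid H].
\]
Conditional expectation contracts $L^k$, so $\norm{G(X,H)}_k\le2\norm{S(X,H)}_k$.
\end{proof}

The score is a cubic polynomial in a Gaussian vector. We bound it by iterating Fact~\ref{fact:gauss}, a standard device (see~\cite{AW15}).

\begin{lemma}[Moments of the score]\label{lem:moments}
For $x\in\intk$, $h\sim\varphi_x$, and $k\ge2$, we have $\norm{S(x,h)}_k\lesssim k\sqrt{d+k}$.
\end{lemma}

\begin{proof}
Write $h=g^{-1/2}\xi$ with $\xi\sim\mathsf N(0,I_d)$. By~\eqref{eq:score}, $-2S=F(\xi):=\xi\tp J_\xi\xi-\Tr J_\xi$. This function is odd, so $\E F=0$. Moreover,
\[
  \partial_iF=2(J_\xi\xi)_i+\xi\tp J_{e_i}\xi-\Tr J_{e_i},\qquad\text{so}\qquad|\E\nabla F|=2\Bigl|\sum_jJ_{e_j}e_j\Bigr|\le2\gamma\sqrt d.
\]
The Hessian of $F$ is a sum of six matrices. Up to transposition, each is obtained by inserting $\xi$ into one slot of the trilinear form $(u,v,z)\mapsto u\tp J_zv$. By (i),
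\[
  \norm{\nabla^2F}_{\mathrm{op}}\le12|\xi|,\qquad\E\norm{\nabla^2F}_\F^2\le36\sum_j\norm{J_{e_j}}_\F^2\le144d.
\]
Fact~\ref{fact:gauss} with exponent $2$, applied to each $\partial_iF$, gives $\E|\nabla F|^2\lesssim d$. Now apply it with exponent $k$ to $|\xi|$, then to $|\nabla F|$ (whose gradient has length at most $12|\xi|$), and then to $F$. This gives in turn
\[
  \norm\xi_k\lesssim\sqrt{d+k},\qquad\norm{\nabla F}_k\lesssim\sqrt{k(d+k)},\qquad\norm F_k\lesssim k\sqrt{d+k}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:variance}}

We first put Fact~\ref{fact:iso} in functional form, by the classical co-area argument behind Cheeger's inequality (see~\cite{BH97}).

\begin{lemma}[Poincar\'e inequality in the local metric]\label{lem:poincare}
Every bounded, locally Lipschitz $u$ on $\intk$ satisfies $\Var u\le16\bar\nu\,\E_\pi\norm{\nabla u}_{g^{-1}}^2$.
\end{lemma}

\begin{proof}
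By exhaustion, we may replace $\pi$ with its conditional law $\sigma$ on a convex body $C\subset\intk$. Let $Z,Z'$ be independent with law $\sigma$.
For distinct $x,y\in C$, the distance $d_C(x,y)$ is at least $|x-y|/\min\{|\bar x-x|,|\bar y-x|\}$. Thus both points $x\pm(y-x)/d_C(x,y)$ lie in $\K$, and (ii) gives $\norm{y-x}_{g(x)}\le\sqrt{\bar\nu}\,d_C(x,y)$.

Let $v$ be locally Lipschitz. For small $s>0$, let $v_s(x)$ be its maximum over $\mathsf D_g(x,s\sqrt{\bar\nu})$. The subsets $\{v_s\le t\}$ and $\{v>t\}$ of $C$ are then at cross-ratio distance at least $s$. By Fact~\ref{fact:iso}, $\sigma(v\le t<v_s)\ge s\,\sigma(v_s\le t)\,\sigma(v>t)$. Integrating over $t\in\R$ gives
\[
  \E_\sigma\frac{v_s-v}{s}\ge\E\bigl(v(Z')-v_s(Z)\bigr)_+.
\]
As $s\to0$, the quotient stays uniformly bounded on $C$ and tends almost everywhere to $\sqrt{\bar\nu}\,\norm{\nabla v}_{g^{-1}}$. Hence $\E|v(Z)-v(Z')|\le2\sqrt{\bar\nu}\,\E_\sigma\norm{\nabla v}_{g^{-1}}$.

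Center $u$ so that $\E_\sigma u=0$, and take $v=u|u|$. Since $\frac12(a-b)^2\le\bigl|a|a|-b|b|\bigr|$ for real $a,b$,
\[
  \E_\sigma u^2\le\E|v(Z)-v(Z')|\le4\sqrt{\bar\nu}\;\E_\sigma\bigl[|u|\,\norm{\nabla u}_{g^{-1}}\bigr].
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $p_x$ be the density of $\cP_x$, and set
\[
  u(x)=\int f(y)\,p_x(y)\,\D y,\qquad V(x)=\int(f(y)-f(x))^2\,p_x(y)\,\D y.
\]
Then $u$ is bounded and $C^1$, and $(u-f)^2\le V$. By~\eqref{eq:score}, the $x$-derivative of $\log p_x(y)$ in the direction $g^{-1/2}z$, evaluated at $y=x+\eta g^{-1/2}\xi$, equals
\[
  \eta^{-1}z\tp\xi+\tfrac12\bigl(\Tr J_z-\xi\tp J_z\xi\bigr).
\]
It has mean zero and variance $|z|^2/\eta^2+\frac12\norm{J_z}_\F^2\le3|z|^2/\eta^2$. Differentiate $u$ under the integral, use the zero mean to subtract the constant $f(x)$ from $f(y)$, and apply Cauchy--Schwarz. The result is
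\begin{equation}\label{eq:gradient}
  \norm{\nabla u(x)}_{g(x)^{-1}}^2\le3V(x)/\eta^2.
\end{equation}
Lemma~\ref{lem:poincare} now gives
\[
  \sqrt{\Var f}\le\sqrt{\Var u}+\sqrt{\E_\pi V}\le\Bigl(\frac{4\sqrt{3\bar\nu}}{\eta}+1\Bigr)\sqrt{\E_\pi V}\le\frac{8\sqrt{\bar\nu}}{\eta}\sqrt{\E_\pi V}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:tv}.

\section{Proof of Theorem~\ref{thm:chi} via a trimmed mean}

For $\chi^2$-contraction we must avoid the additive error $\delta$. Conditions (iv) and (v) ensure that most downhill proposals from every point have $\alpha\ge1/2$. We therefore smooth $f$ by a trimmed mean, which is insensitive to the remaining proposals.

\subsection{Pointwise acceptance}

The next lemma is the Taylor estimate of~\cite{CK26}, carried out directly for $\log\varphi$.

\begin{lemma}\label{lem:pointwise}
Under \textup{(i)--(v)}, there is a universal $r\in(0,1/2]$ with the following property. For every $x\in\intk$, with probability at least $15/16$ over $h\sim\varphi_x$, we have $x+\eta h\in\intk$ and $\varphi_{x+\eta h}(h)\ge\frac12\varphi_x(h)$.
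\end{lemma}

\begin{proof}
Use (v) with $\delta=1/32$, and take $r\le r_\delta$. On the event in (v), the path is feasible on $[0,\eta]$, and Gr\"onwall's inequality gives $|h\tp\Dd^2g(x_t)[h,h]h|\lesssim d$ there.
By Lemma~\ref{lem:moments} and Markov's inequality, $|S(x,h)|+\norm h_{g(x)}\lesssim\sqrt d$ outside a further event of probability $1/32$.

By (i), $n(t)=\norm h_{g(x_t)}$ satisfies $|(1/n)'|\le1$. For small $r$, it follows that $n(t)\le2n(0)$ on $[0,\eta]$.
Let $\ell(t)=\log\varphi_{x_t}(h)$. Then $\ell'(0)=S(x,h)$, and (i) and (iv) at $x_t$ give
\[
  2\ell''=\Tr\bigl(g^{-1}\Dd^2g[h,h]\bigr)-\norm{g^{-1/2}\Dd g[h]g^{-1/2}}_\F^2-h\tp\Dd^2g[h,h]h\ge-5n^2-O(d)\ge-O(d).
\]
Thus $\ell(\eta)-\ell(0)\ge-O(r+r^2)$, which is at least $-\log2$ for small $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chi}}

\begin{proof}
Take $r$ from Lemma~\ref{lem:pointwise}. Let $\cQ_x$ be $\cP_x$ conditioned on $D_x=\{y:\theta\tp y\le\theta\tp x\}$.
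The sets $D_x$ are nested, and $\cP_x(D_x)\in\{\frac12,1\}$ does not depend on $x$. Hence $\cP_x(D_x\triangle D_{x'})=|\cP_x(D_{x'})-\cP_{x'}(D_{x'})|\le\dtv(\cP_x,\cP_{x'})$. Together with~\eqref{eq:gradient} for indicator functions, this gives
\begin{equation}\label{eq:lipschitz}
  \dtv(\cQ_x,\cQ_{x'})\le4\,\dtv(\cP_x,\cP_{x'})\le\frac7\eta\max_{y\in[x,x']}\norm{x'-x}_{g(y)}.
\end{equation}

Let $f$ take values in $[0,1]$, and put $\Delta(x)=\E[\alpha\,(f(Y)-f(x))^2\mid X=x]^{1/2}$. By Lemma~\ref{lem:pointwise}, proposals with $\alpha<1/2$ have $\cQ_x$-probability at most $1/8$. Since $\cQ_x\le2\cP_x$, Markov's inequality gives
\begin{equation}\label{eq:concentration}
  \cQ_x\bigl(|f-f(x)|>6\Delta(x)\bigr)\le\tfrac18+\tfrac19<\tfrac14.
\end{equation}
Define the trimmed mean
\[
  u(x)=\int_0^1\Psi\bigl(\cQ_x(f>t)\bigr)\,\D t,\qquad\Psi(s)=1\wedge(3s-1)_+.
\]
It is locally Lipschitz by~\eqref{eq:lipschitz}. Suppose that $\dtv(\cQ_x,\cQ_{x'})\le1/12$. By~\eqref{eq:concentration}, the integrands defining $u(x)$ and $u(x')$ both equal $1$ for $t<f(x)-6\Delta(x)$, and both equal $0$ for $t>f(x)+6\Delta(x)$. Since $\Psi$ is $3$-Lipschitz,
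\[
  |u(x)-f(x)|\le6\Delta(x),\qquad|u(x')-u(x)|\le36\,\Delta(x)\,\dtv(\cQ_x,\cQ_{x'}).
\]
By~\eqref{eq:lipschitz}, $\norm{\nabla u}_{g^{-1}}\lesssim\Delta/\eta$ almost everywhere. Lemma~\ref{lem:poincare} then gives
\[
  \Var f\le2\Var u+72\,\E_\pi\Delta^2\lesssim d\bar\nu\;\E\bigl[\alpha\,(f(Y)-f(X))^2\bigr].
\]
By~\eqref{eq:drop}, $\Var\lazy f\le(1-\frac c{d\bar\nu})\Var f$. This extends to bounded $f$ by affine rescaling, and to $L^2(\pi)$ by density. Reversibility gives $\chi^2(\nu_0\lazy^N\,\|\,\pi)=\Var(\lazy^N\frac{\D\nu_0}{\D\pi})$, and the theorem follows.
\end{proof}

\section{Application to the Lee--Sidford metric}\label{sec:app}

For completeness we check (i)--(iii) for one weighted metric, following the computation in~\cite{CK26}.
Let $\K=\{x:Ax\ge b\}$ be bounded and full-dimensional, where $A\in\R^{m\times d}$ has no zero row. Put $A_x=\Diag(Ax-b)^{-1}A$, $\lambda=1+\log m$, and $a=1-1/\lambda$.
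The $\ell_{2\lambda}$-Lewis weights are the positive vector $w=w_x$ that equals the diagonal of the orthogonal projection $P$ onto the column space of $W^{a/2}A_x$, where $W=\Diag w$. They exist, are unique, and are smooth in $x$~\cite{LS19}. In particular, $w_i\le1$ and $\sum_iw_i=d$. The \emph{Lee--Sidford metric} is $g=B\tp B$ with $B=\lambda W^{a/2}A_x$.

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $U=Bg^{-1/2}$, so that $U\tp U=I$ and $UU\tp=P$. For $h=g^{-1/2}z$, put $\ell=\Dd\log w[h]$ and define $R\in\R^{m\times d}$ by $Rz=\frac a2\ell-A_xh$. Then $\Dd B[h]=\Diag(Rz)B$. Differentiating $g$ and the diagonal of $P$ gives
\[
  J_z=2U\tp\Diag(Rz)\,U,\qquad W\ell=2(W-P\circ P)Rz,
\]
where $\circ$ is the entrywise product. The Schur product theorem gives $0\preceq P\circ P\preceq W$, so $\norm\ell_W\le2\norm{Rz}_W$. Thus $\norm{Rz}_W\le a\norm{Rz}_W+\norm{A_xh}_W$. Since $W\preceq W^a$,
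\[
  \norm{Rz}_W\le\lambda\norm{A_xh}_W\le|z|.
\]

For (i), $\norm{J_z}_\F^2=4(Rz)\tp(P\circ P)Rz\le4|z|^2$.
For (iii), $\sum_jJ_{e_j}e_j=2U\tp q$ with $q_i=\sum_jU_{ij}R_{ij}$. The $i$-th row of $U$ has squared length $w_i$, so $|q|^2\le\sum_j\norm{Re_j}_W^2\le d$.

For (ii), note that $x\pm h\in\K$ exactly when $\norm{A_xh}_\infty\le1$. If $|z|\le1$, then $|(A_xh)_i|\le w_i^{(1-a)/2}/\lambda\le1$. Conversely, if $\norm{A_xh}_\infty\le1$, then H\"older's inequality gives $\norm h_g^2\le\lambda^2\sum_iw_i^a\le\lambda^2m^{1/\lambda}d^a\le e\lambda^2d$.
\end{proof}

\end{document}
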